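\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}

\begin{document}
\title{Sharp Bounds on Local Average Treatment Effects in Multi-Arm Experiments without Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Without monotonicity, a randomized instrument only partially identifies the average treatment effects of compliers and defiers. \citet{KWC} bound these effects for a binary instrument and a binary treatment, and leave richer instruments open. We derive the joint identified set of all type shares and type-specific means for any finite instrument, any finite treatment, and any integrable outcome. The data enter only through finitely many \emph{overlap measures}, whose number does not depend on the outcome distribution. The identified set is described exactly by finitely many inequalities in their trimmed means. We list these measures for two and three arms, and show that the earlier two-arm bounds are valid but not sharp. For bounded outcomes, we extend the characterization to continuous instruments. We also prove that, with finitely many arms, the identified set is Lipschitz in the data, with a constant that depends only on the numbers of arms and treatments. Finally, for outcome densities of smoothness $\alpha$, the minimax rate for estimating the identified set is $(n\log n)^{-\alpha/(2\alpha+1)}$, whatever the number of arms.
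\end{abstract}

{\footnotesize\textbf{Keywords}: Multivalued instrument, defiers, partial identification, trimming bounds, minimax rate.}

\section{Introduction}

Many experiments randomize over more than two arms, such as several subsidy levels, messages, or judges. In these designs the monotonicity assumption of \citet{IA} is demanding, because it must hold for every pair of arms. If it is dropped, the local average treatment effect (LATE) is generally not point identified, and one would like to know exactly which values remain possible.

With two arms and a binary treatment, this question is well studied. \citet{RR10} treat binary outcomes, \citet{HLM} work under mean independence, and \citet{Kit} identifies the marginal distributions of the potential outcomes. \citet{Noack} derives sharp stochastic dominance bounds on the outcome distributions of compliers. The main theorem of \citet[henceforth KWC]{KWC} bounds the LATEs of compliers and defiers at each interior value of the defier share, using the trimming argument of \citet{HM} and \citet{Lee}. KWC name multivalued and continuous instruments as a direction for future work.

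With more arms, exact finite descriptions are available when the outcome is discrete. \citet{Song} characterize the joint law of the potential outcomes in the categorical model, and list continuous outcomes and instruments as open. \citet{Bai} describe effects within principal strata by linear systems whose size grows with the support of the outcome, and they handle continuous outcomes through partitions. \citet{SKK} express the endpoints as roots of moment equations and, for general response types, obtain influence functions when the outcome is finite. \citet{Bou} show that writing sharp bounds on the average effect as extrema of linear functionals requires exponentially many terms in the number of outcome values. For general outcomes, there are infinite-dimensional characterizations \citep{BMM} and regularized approximations \citep{CG}.

This paper extends the trimming approach to any number of arms and treatments, with no loss of sharpness and no discretization. We obtain three results.

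First, we decompose the observed outcome distributions into finitely many overlap measures. The joint identified set of all type shares and type-specific means is an explicit finite-dimensional convex set built from the trimmed means of these measures (Theorem~\ref{thm:main}). Sharp bounds on LATEs follow at every feasible vector of shares, boundary points included. With two arms, the result can be strictly tighter than the theorem of KWC and, for compliers, agrees with \citet{Noack}. With three or more arms, sharp bounds can be obtained neither by pairwise comparisons nor by integrating sharp bounds on distribution functions.

Second, for an arbitrary instrument and a bounded outcome, the identified set is the decreasing limit of these finite-arm sets (Theorem~\ref{thm:cont}).

Third, we determine how accurately the identified set can be learned. It is Lipschitz in the overlap measures, uniformly over outcome distributions on $[0,1]$ (Theorem~\ref{thm:stab}). This leads to its exact minimax rate of estimation, including the logarithmic factor (Theorem~\ref{thm:rate}).

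Section~\ref{sec:frame} sets up the model. Sections~\ref{sec:finite} and~\ref{sec:cont} study finite and arbitrary instruments. Section~\ref{sec:est} covers stability and estimation, and Section~\ref{sec:concl} concludes. The proofs are in the appendix.

\section{Analytical framework}\label{sec:frame}

The instrument $Z$ takes values in $\mathcal Z=\{0,\dots,K-1\}$, each with positive probability. The treatment $D$ takes values in $\mathcal D=\{0,\dots,J-1\}$, and $K,J\ge2$. The potential treatments are $D_z$. The potential outcomes $Y_{dz}$ are integrable and lie in a known Borel set $\mathcal Y\subseteq\R$. We observe $Z$, $D=D_Z$, and $Y=Y_{DZ}$.

\begin{assumption}[Random assignment]\label{ra}
$Z$ is independent of the vector of all potential outcomes and potential treatments.
\end{assumption}

\begin{assumption}[Exclusion restriction]\label{er}
$Y_{dz}$ does not depend on $z$. We write it $Y_d$.
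\end{assumption}

The \emph{type} of a unit is $T=(D_z)_{z\in\mathcal Z}$, an element of $\mathcal T=\mathcal D^{\mathcal Z}$. Our parameter is $\Gamma=(p,s)$, where
\[
p_t=\PP(T=t),\qquad s_{dt}=\E[Y_d\mathbf 1\{T=t\}],\qquad t\in\mathcal T,\ d\in\mathcal D .
\]
For a group of types $S$ with $p(S)=\sum_{t\in S}p_t>0$, it determines the LATE of $d$ against $d'$:
\[
\theta_S=\E[Y_d-Y_{d'}\mid T\in S]=\frac{\sum_{t\in S}(s_{dt}-s_{d't})}{p(S)} .
\]
For instance, with a binary treatment, $S=\{t:t_0=0,\ t_1=1\}$ gives the compliers between arms $0$ and $1$. When $K=J=2$, we label the always-takers, compliers, defiers, and never-takers $a,c,df,n$.

The data are the measures $P_{dz}(A)=\PP(Y\in A,D=d\mid Z=z)$, which have finite first moments. We write $P$ for this family. Let $f_{dz}$ be their densities with respect to a common $\sigma$-finite measure $\nu$, and put $f_d(y)=(f_{dz}(y))_{z}\in\R^K_+$. The identified set $\Theta_I=\Theta_I(P)$ collects the values of $\Gamma$ over all latent distributions that satisfy Assumptions~\ref{ra} and~\ref{er} and generate $P$. We call $P$ \emph{compatible} if this set is nonempty. The total mass of a measure $M$ is denoted $|M|$.

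\section{Identification under random assignment and exclusion restriction}\label{sec:finite}

Let $\chi_{dt}=(\mathbf 1\{t_z=d\})_z$ record the arms in which type $t$ takes treatment $d$. Let $\mathcal T_d=\{t:\chi_{dt}\neq0\}$, so that $Y_d$ is never observed for types outside $\mathcal T_d$. At each $y$, the vector $f_d(y)$ is a sum of contributions from the types in $\mathcal T_d$. The ways of writing $x\in\R^K_+$ as such a sum form the nonempty polytope
\[
\mathcal F_d(x)=\Big\{g\in\R_+^{\mathcal T_d}:\ \sum_{t\in\mathcal T_d}g_t\chi_{dt}=x\Big\}.
\]
A continuous outcome produces a continuum of these polytopes. The next lemma shows that all of them are Minkowski combinations of the same finitely many.

\begin{lemma}\label{lem:fan}
There are a finite set $\mathcal R\subset\mathbb Z^K_+\setminus\{0\}$ and functions $m_r:\R^K_+\to\R_+$, $r\in\mathcal R$, all depending only on $K$, such that for every $x\in\R^K_+$ and every $d$,
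\begin{equation}\label{eq:mink}
x=\sum_{r\in\mathcal R}m_r(x)\,r,\qquad \mathcal F_d(x)=\sum_{r\in\mathcal R}m_r(x)\,\mathcal F_d(r).
\end{equation}
Each $m_r$ is Lipschitz, piecewise linear, and positively homogeneous.
\end{lemma}

The proof, in Appendix~\ref{app:fan}, is constructive. The underlying fact, that the solution set of a linear system is additive in the right-hand side on each of finitely many cones, is classical \citep{WW,McM,BS}.

Define the \emph{overlap measures}
\[
M_{dr}(A)=\int_A m_r(f_d(y))\,d\nu(y),\qquad d\in\mathcal D,\ r\in\mathcal R .
\]
They are identified, and by homogeneity they do not depend on $\nu$. By \eqref{eq:mink}, $P_{dz}=\sum_r r_zM_{dr}$. Thus $M_{dr}$ is a part of the outcome distribution that appears $r_z$ times in arm $z$.

Let $V_{dr}$ be the set of vertices of $\mathcal F_d(r)$. Each vertex is an elementary way of explaining the pattern $r$ by types. Sums over $(r,v)$ below run over $r\in\mathcal R$ and $v\in V_{dr}$.

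\begin{proposition}[Identified set for the distributions]\label{prop:dist}
Let $(G_{dt})$ be finite measures on $\mathcal Y$ with finite first moments. There is a latent distribution that satisfies Assumptions~\ref{ra} and~\ref{er}, generates $P$, and has $G_{dt}=\PP(Y_d\in\cdot\,,T=t)$ if and only if both of the following hold.
\begin{enumerate}
\item[(a)] For some probability vector $p$, $|G_{dt}|=p_t$ for all $d$ and $t$.
\item[(b)] There are measures $N_{drv}\ge0$ such that, for all $d$, $r$, and $t\in\mathcal T_d$,
\[
\sum_{v\in V_{dr}}N_{drv}=M_{dr},\qquad G_{dt}=\sum_{r,v}v_tN_{drv}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:dist}.
\end{proof}

The problem is now to split each of finitely many known measures on the line into finitely many pieces, and this can be done by trimming. For a finite measure $M$ with a finite first moment, let $Q_M(u)=\inf\{y:M((-\infty,y])\ge u\}$. For $0\le w\le|M|$, set
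\[
L_M(w)=\int_0^wQ_M(u)\,du,\qquad U_M(w)=\int_{|M|-w}^{|M|}Q_M(u)\,du .
\]
These are the outcome totals of the lowest and the highest $w$ units of mass.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ra} and~\ref{er}, the following statements hold for all $K$ and $J$.
\begin{enumerate}
\item[(i)] A vector $(p,s)$ belongs to $\Theta_I$ if and only if $p$ is a probability vector, $s_{dt}\in p_t\operatorname{conv}(\mathcal Y)$ whenever $t\notin\mathcal T_d$, and there are numbers $w_{drv}$ and $b_{drv}$ such that, for all $d$, $r$, and $t\in\mathcal T_d$,
\begin{gather}
w_{drv}\ge0,\qquad \sum_{v\in V_{dr}}w_{drv}=|M_{dr}|,\qquad p_t=\sum_{r,v}v_tw_{drv},\label{eq:mass}\\
\sum_{v\in V'}b_{drv}\ge L_{M_{dr}}\Big(\sum_{v\in V'}w_{drv}\Big)\ \text{ for all }V'\subseteq V_{dr},\text{ with equality for }V'=V_{dr},\label{eq:trim}\\
s_{dt}=\sum_{r,v}v_tb_{drv}.\label{eq:tot}
\end{gather}
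A probability vector $p$ is feasible if and only if \eqref{eq:mass} has a solution.

\item[(ii)] Fix any feasible $p$. The vectors $s_d=(s_{dt})_{t\in\mathcal T_d}$, $d\in\mathcal D$, range independently of one another over compact convex sets. For $c\in\R^{\mathcal T_d}$, the largest value of $c\cdot s_d$ is
\begin{equation}\label{eq:dual}
H_d(c,p)=\inf_{\lambda\in\R^{\mathcal T_d}}\Big\{\sum_{t\in\mathcal T_d}\lambda_tp_t+\sum_{r\in\mathcal R}\int\max_{v\in V_{dr}}v\cdot(yc-\lambda)\,dM_{dr}(y)\Big\}.
\end{equation}

\item[(iii)] Fix any feasible $p$, two treatments $d\ne d'$, and a group $S\subseteq\mathcal T_d\cap\mathcal T_{d'}$ with $p(S)>0$. Given $p$, the identified set for $\theta_S$ is
\[
\left[-\frac{H_d(-\mathbf 1_S,p)+H_{d'}(\mathbf 1_S,p)}{p(S)},\ \ \frac{H_d(\mathbf 1_S,p)+H_{d'}(-\mathbf 1_S,p)}{p(S)}\right].
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
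\end{proof}

Since $L_M$ is convex, \eqref{eq:mass}--\eqref{eq:tot} is a convex system. Its size depends only on $K$ and $J$, and it is exact for discrete, continuous, and mixed outcomes. This distinguishes Theorem~\ref{thm:main} from the linear systems of \citet{Bai} and \citet{Song}, which grow with the support of the outcome. Relative to KWC, the theorem removes the restrictions to two arms, two treatments, and interior shares.

One need not fix $p$. The inequality $\theta_S\le\tau$ holds wherever $\theta_S$ is defined if and only if the linear function $\sum_{t\in S}(s_{dt}-s_{d't}-\tau p_t)$ is nonpositive on the set in part (i). This linearization is the one used by \citet{Bai} and \citet{SKK}.

\begin{remark}
The set $\mathcal R$ grows quickly with $K$, but it is not needed to evaluate \eqref{eq:dual}. By \eqref{eq:mink}, the sum over $r$ in that formula equals $\int\max\{g\cdot(yc-\lambda):g\in\mathcal F_d(f_d(y))\}\,d\nu(y)$.
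\end{remark}

\begin{remark}\label{rem:menus}
The other menus of assumptions in KWC are also covered. Monotonicity in a given order of the arms sets some $p_t$ to zero. To drop the exclusion restriction, take $(D,Z)$ as the treatment and give zero mass to every type whose $z$th entry is, for some $z$, not of the form $(d,z)$.
\end{remark}

\subsection{Two arms}

For $K=2$, the patterns are $(1,0)$, $(0,1)$, and $(1,1)$, with $m_{(1,1)}(x)=\min\{x_0,x_1\}$. Write $M_d$ for the measure with density $\min\{f_{d0},f_{d1}\}$.

\begin{corollary}\label{cor:two}
Let $K=J=2$, and put $p_a=|P_{10}|-p_{df}$, $p_n=|P_{01}|-p_{df}$, and $p_c=|P_{11}|-p_a$. The value $p_{df}$ is feasible if and only if $0\le p_a\le|M_1|$ and $0\le p_n\le|M_0|$. Given such a value, the identified set for $(s_{1a},s_{0n})$ is
\[
[L_{M_1}(p_a),U_{M_1}(p_a)]\times[L_{M_0}(p_n),U_{M_0}(p_n)],
\]
and
\begin{align*}
p_c\theta_c&=\E[YD\mid Z=1]-\E[Y(1-D)\mid Z=0]-s_{1a}+s_{0n},\\
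p_{df}\theta_{df}&=\E[YD\mid Z=0]-\E[Y(1-D)\mid Z=1]-s_{1a}+s_{0n}.
\end{align*}
\end{corollary}

We do not claim this special case as new. The range of $p_{df}$ is in \citet{Noack} and KWC. The complier bounds follow from Theorem 1 of \citet{Noack} when her restriction on outcome heterogeneity does not bind.

The corollary does show where Theorem 1 of KWC loses information. That theorem trims each arm separately and then takes envelopes of the resulting distribution functions. These envelopes can put mass on outcomes that appear in only one arm, which no always-taker can have. Example~\ref{ex:two} shows that the resulting bounds, which KWC state to be sharp, can be strictly too wide.

\subsection{Three arms}

For $K=3$, there are ten patterns. Table~\ref{tab} lists them, together with the vertex sets for a binary treatment. In the table, $\{i,j,k\}=\{0,1,2\}$ and $e_i$ is a unit vector. The symbol $[ij]$ stands for one unit of the type that takes $d$ exactly in arms $i$ and $j$, and similarly for other sets of arms. Substituting the table into Theorem~\ref{thm:main} gives the identified set of any three-arm experiment with a binary treatment.

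\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
$r$ & $m_r(x)$ & $V_{dr}$\\
\midrule
$e_i$ & $(x_i-x_j-x_k)_+$ & $[i]$\\[4pt]
$e_i+e_j$ & $(\min\{x_i,x_j\}-x_k)_+$ & $[ij]$;\ \ $[i]+[j]$\\[4pt]
$2e_i+e_j+e_k$ & $(\min\{x_j,x_k,x_i-x_j,x_i-x_k\})_+$ & $[ij]+[ik]$;\ \ $[i]+[ijk]$;\\
 & & $[i]+[ij]+[k]$;\ \ $[i]+[ik]+[j]$;\\
 & & $2[i]+[jk]$;\ \ $2[i]+[j]+[k]$\\[4pt]
$(1,1,1)$ & $(x_0+x_1+x_2-2\max_zx_z)_+$ & $[012]$;\ \ $[0]+[1]+[2]$;\\
 & & $[i]+[jk]$ for $i=0,1,2$;\\
 & & $\frac12([01]+[02]+[12])$\\
\bottomrule
\end{tabular}
\caption{Overlap patterns for three arms.}\label{tab}
\end{table}

Corollary~\ref{cor:two} and Table~\ref{tab} are verified in Appendix~\ref{app:cases}.

\subsection{Numerical illustration}

\begin{example}[Two arms]\label{ex:two}
Let $\delta_y$ be the point mass at $y$, and let
\[
P_{11}=0.2\,\delta_0+0.2\,\delta_{12},\quad P_{10}=0.2\,\delta_0+0.1\,\delta_{16},\quad P_{01}=0.6\,\delta_5,\quad P_{00}=0.7\,\delta_5 .
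\]
The feasible defier shares form the interval $[0.1,0.3]$. At the interior value $p_{df}=0.2$, we have $p_a=0.1$ and $p_c=0.3$. The envelopes of KWC for the always-takers' treated outcome are the point masses at $0$ and $12$. Their theorem therefore gives $\theta_c\in[-1,3]$ and $\theta_{df}\in[-3,3]$.

However, $M_1=0.2\,\delta_0$, so every always-taker has $Y_1=0$. Corollary~\ref{cor:two} gives $\theta_c=\theta_{df}=3$. Over all feasible shares, $\theta_c\in[1,7]$ and $\theta_{df}\in[1/3,11]$, so both signs are identified.
\end{example}

With two arms, sharp bounds on the observable means are attained by stochastically extreme distributions. This fails with three arms, so the stochastic dominance approach does not extend.

\begin{example}[Three arms]
Let $J=2$ and $Y_0=0$. For $y=0,1,2,3$, let $7f_1(y)$ equal $(2,1,1)$, $(1,1,0)$, $(1,0,1)$, and $(1,1,1)$, where $\nu$ is counting measure. Give share $2/7$ to type $[0]$ and $1/7$ to each of $[1]$, $[2]$, $[01]$, $[02]$, and $[012]$. Each row below, in units of $1/7$, matches the data and these shares:
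\[
\begin{array}{cccc}
y=0&y=1&y=2&y=3\\ \hline
{[0]+[012]}&[01]&[02]&[0]+[1]+[2]\\
{[01]+[02]}&[0]+[1]&[0]+[2]&[012]
\end{array}
\]
Put $u_y=7\,\PP(Y_1=y,T=[0])$. At $y=1$ and $y=3$, arms $0$ and $1$ have equal densities. As type $[12]$ is absent, type $[1]$ must have at least as much mass there as type $[0]$. Hence $u_1+u_3\le1$. Comparing arms $0$ and $2$ gives $u_2+u_3\le1$.

The sharp upper bound on $\E[Y_1\mid T=[0]]=(u_1+2u_2+3u_3)/2$ is therefore $3/2$. The sharp upper bounds on $\PP(Y_1\ge y\mid T=[0])$ for $y=1,2,3$ are $1$, $1/2$, and $1/2$. Summing them gives only the bound $2$.
\end{example}

One might hope to bound the LATE between two arms using those two arms alone. In fact, every other arm can matter.

\begin{proposition}\label{prop:arms}
Let $J=2$, $K\ge3$, and $y^*\ge K$. There is a compatible $P$ with outcomes in $[-y^*,y^*]$ under which the LATE of the compliers between arms $0$ and $1$ is point identified and equals $1$. If any single arm $z\ge2$ is discarded, the identified set contains $[(1-y^*)/2,(1+y^*)/2]$.
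\end{proposition}

\begin{proof}
See Appendix~\ref{app:cases}.
\end{proof}

\section{Identification with an arbitrary instrument}\label{sec:cont}

In this section, $\mathcal Z$ is any standard Borel space and $\mathcal Y$ is compact. The data are a probability kernel $z\mapsto P_z$ on $\mathcal Y\times\mathcal D$, specified at every $z$. With a continuous instrument, one would take a weakly continuous version of the law of $(Y,D)$ given $Z=z$. A latent model consists of $(Y_d)_d$ and a jointly measurable process $(D_z)_z$ such that $(Y_{D_z},D_z)\sim P_z$ for every $z$. The instrument is drawn independently of them.

Fix a finite set $\mathcal Z_0\subseteq\mathcal Z$ of at least two instrument values, and define $\Gamma$ through the types $T=(D_z)_{z\in\mathcal Z_0}$. For $\mathcal Z'\supseteq\mathcal Z_0$, let $\Theta_I[\mathcal Z']$ be the identified set for this $\Gamma$ when only the arms in $\mathcal Z'$ are used. If $\mathcal Z'$ is finite, this set is obtained from Theorem~\ref{thm:main}(i) by summing over the types that agree on $\mathcal Z_0$.

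\begin{theorem}\label{thm:cont}
Let $\mathcal Z_0\subseteq\mathcal Z_1\subseteq\cdots$ be finite sets such that $\{P_z:z\in\bigcup_k\mathcal Z_k\}$ is weakly dense in $\{P_z:z\in\mathcal Z\}$. Then
\[
\Theta_I[\mathcal Z]=\bigcap_k\Theta_I[\mathcal Z_k].
\]
If this set is empty, then some $\Theta_I[\mathcal Z_k]$ is empty. Otherwise, $\Theta_I[\mathcal Z_k]$ converges to it in Hausdorff distance.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:cont}.
\end{proof}

Such a sequence always exists, because the space of laws on $\mathcal Y\times\mathcal D$ is separable and metrizable. If $z\mapsto P_z$ is weakly continuous, any increasing sequence of grids that starts at $\mathcal Z_0$ and has dense union will do.

\section{Stability and estimation}\label{sec:est}

We return to $K$ arms and take $\mathcal Y\subseteq[0,1]$ compact. Let $d_H$ be the Hausdorff distance induced by the $\ell_1$ norm. For a signed measure $\sigma$ on $[0,1]$, and for two arrays $M=(M_{dr})$ and $M'=(M'_{dr})$, define
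\[
\|\sigma\|_*=|\sigma([0,1])|+\sup_{x\in[0,1]}\Big|\int(x-y)_+\,d\sigma(y)\Big|,\qquad \rho(M,M')=\sum_{d,r}\|M_{dr}-M'_{dr}\|_* .
\]

\begin{theorem}\label{thm:stab}
There are constants $C$ and $C'$, depending only on $K$ and $J$, such that any compatible $P$ and $P'$, with overlap measures $M$ and $M'$, satisfy
\[
d_H\big(\Theta_I(P),\Theta_I(P')\big)\le C\rho(M,M')\le C'\sum_{d,z}\|P_{dz}-P'_{dz}\|_{TV}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:stab}.
\end{proof}

No slack in the testable implications of the model is required.

\begin{remark}[Cost of discretization]
Let $\mathcal Y=[0,1]$, let $P$ be compatible with Lebesgue densities, and let $P^k$ result from moving each outcome to the left end of its bin, among $k$ equal bins. Then $P^k$ is compatible. Its overlap measures are those of the histograms $f^k_{dz}$, with mass moved by at most $1/k$. Hence
\[
d_H\big(\Theta_I(P),\Theta_I(P^k)\big)\le C\Big(\frac1k+\sum_{d,z}\|f_{dz}-f^k_{dz}\|_1\Big).
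\]
This is $O(1/k)$ for densities of bounded variation.
\end{remark}

Now let $\mathcal Y=[0,1]$, and suppose we observe $n$ independent draws of $(Y,D)$ from each arm. For $\alpha>0$, put $q=\lfloor\alpha\rfloor+1$ and let $\Delta_h^q$ be the $q$th forward difference with step $h$. Let $\mathcal P(\alpha,B)$ be the class of compatible $P$ whose Lebesgue densities satisfy
\[
f_{dz}\le B,\qquad \int_0^{1-qh}|\Delta_h^qf_{dz}(y)|\,dy\le Bh^\alpha\quad\text{for all }d,z\text{ and }0<h<1/q .
\]

\begin{theorem}\label{thm:rate}
Fix $K$, $J$, $\alpha>0$, and a sufficiently large $B$. Let $\varepsilon_n=(n\log n)^{-\alpha/(2\alpha+1)}$. There are constants $0<c<C$ such that, for all large $n$,
\[
c\,\varepsilon_n\le\inf_{\widehat\Theta}\ \sup_{P\in\mathcal P(\alpha,B)}\E_P\,d_H\big(\widehat\Theta,\Theta_I(P)\big)\le C\varepsilon_n .
\]
When $K=J=2$, the lower bound also holds for the absolute error in estimating the sharp upper bound on $\theta_c$ at $p_{df}=1/8$, over the laws in $\mathcal P(\alpha,B)$ for which $1/8$ is an interior feasible share.
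\end{theorem}

\begin{proof}
See Appendices~\ref{app:upper} and~\ref{app:lower}.
\end{proof}

The number of arms affects the constants but not the rate. No estimator is uniformly root-$n$ consistent for the sharp bounds over such a class, even with a strong first stage. The difficult cases are those in which two arms have nearly equal densities on an interval. There is thus no conflict with root-$n$ results for finite outcomes, such as those of \citet{SKK}.

The proof combines Theorem~\ref{thm:stab} with polynomial approximation and moment matching. These techniques are due to \citet{LNS}, \citet{CL}, \citet{JHW}, and \citet{HJM}. The last paper obtains the same rate for the $L_1$ norm of a function observed in Gaussian noise.

\section{Conclusion}\label{sec:concl}

Under random assignment and exclusion, the information in a multi-arm experiment about type shares and type-specific means is carried by finitely many overlap measures. Trimming these measures gives the exact identified set. The same representation shows that this set is stable and determines its minimax rate of estimation.

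Several questions remain. The size of the representation and the constants in Theorems~\ref{thm:stab} and~\ref{thm:rate} depend on $K$, and we have not studied designs in which $K$ grows with the sample. The estimator in Theorem~\ref{thm:rate} uses knowledge of $\alpha$ and $B$. For continuous instruments, we treat groups defined by finitely many instrument values. Marginal treatment effects would require a further limit.

\appendix

\section{Proofs for a finite instrument}

\subsection{Proof of Lemma~\ref{lem:fan}}\label{app:fan}

Let $\mathcal H$ be the finite set of hyperplanes of $\R^K$ spanned by $0$--$1$ vectors. It contains the coordinate hyperplanes, so it cuts $\R^K_+$ into a fan of pointed rational polyhedral cones. Triangulate this fan without adding rays, and let $\mathcal R$ be the set of primitive integer generators of its rays.

Each $x\in\R^K_+$ lies in the relative interior of exactly one cone of the triangulation. It is a unique positive combination of the generators of that cone. Let $m_r(x)$ be these coefficients, with $m_r(x)=0$ for all other $r$. Each $m_r$ is linear on every closed cone of the triangulation. It is therefore continuous and homogeneous, and it is Lipschitz on the convex set $\R_+^K$. The first identity in \eqref{eq:mink} holds by construction.

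We claim that if a linear functional $\phi$ has its kernel in $\mathcal H$ and $\phi(x)\ge0$, then $\phi(r)\ge0$ whenever $m_r(x)>0$. These $r$ lie in one cone, hence on one closed side of the kernel. If that side is $\{\phi\ge0\}$, the claim holds. If it is $\{\phi\le0\}$, then $0\le\phi(x)=\sum_rm_r(x)\phi(r)$ forces each such $\phi(r)$ to vanish.

The inclusion $\supseteq$ in the second identity is immediate. For the converse, note that the vectors $\chi_{dt}$, $t\in\mathcal T_d$, are nonzero and nonnegative and include all unit vectors. So $\mathcal F_d(x)$ is a nonempty polytope. Each vertex $g$ has the form $A^{-1}x$, padded with zeros, where $A$ is an invertible matrix made of $K$ of these vectors.

Each row of $A^{-1}$ vanishes on $K-1$ columns of $A$, so its kernel lies in $\mathcal H$. By the claim, $A^{-1}r\ge0$ whenever $m_r(x)>0$. After padding, $A^{-1}r\in\mathcal F_d(r)$ for those $r$. Thus $g=\sum_rm_r(x)A^{-1}r$ belongs to $\sum_rm_r(x)\mathcal F_d(r)$. That set is convex, so it contains $\mathcal F_d(x)$. \qed

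\subsection{Proof of Proposition~\ref{prop:dist}}\label{app:dist}

\emph{Necessity.} Condition (a) is clear. Assumptions~\ref{ra} and~\ref{er} give
\begin{equation}\label{eq:mix}
P_{dz}=\sum_{t:\,t_z=d}G_{dt}.
\end{equation}
Fix $d$. For $t\in\mathcal T_d$, the measure $G_{dt}$ has a $\nu$-density $g_t$, and $g(y)\in\mathcal F_d(f_d(y))$ for $\nu$-almost all $y$. By Lemma~\ref{lem:fan}, for these $y$ the system
\[
n_{rv}\ge0,\qquad\sum_{v\in V_{dr}}n_{rv}=m_r(f_d(y))\ \text{ for all }r,\qquad\sum_{r,v}n_{rv}\,v=g(y)
\]
has a solution. It then has one supported on linearly independent columns of its coefficient matrix, which does not depend on $y$. List the finitely many independent sets of columns, and at each $y$ use the first that yields a solution. This solution is measurable in $y$, and the measures $dN_{drv}=n_{rv}\,d\nu$ satisfy (b).

\emph{Sufficiency.} Draw $T\sim p$. Given $T=t$, draw the $Y_d$ independently with laws $G_{dt}/p_t$. Set $Y_{dz}=Y_d$ and draw $Z$ independently. Both assumptions hold. Since $\sum_{t:t_z=d}v_t=r_z$ for $v\in V_{dr}$, condition (b) gives
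\[
\sum_{t:\,t_z=d}G_{dt}=\sum_{r,v}r_zN_{drv}=\sum_rr_zM_{dr}=P_{dz}.
\]
So this latent distribution generates $P$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The next lemma is a form of the stacking argument of \citet{CM}. We include a proof.

\begin{lemma}\label{lem:split}
Let $M$ be a finite measure on $\R$ with a finite first moment. Let $V$ be a finite set, and let $w\in\R_+^V$ sum to $|M|$. To each ordering $v_1,\dots,v_l$ of $V$, associate the \emph{stacked vector} $\beta$ with coordinates
\[
\beta_{v_i}=L_M(w_{v_1}+\dots+w_{v_i})-L_M(w_{v_1}+\dots+w_{v_{i-1}}).
\]
For $b\in\R^V$, the following are equivalent.
\begin{enumerate}
\item[(a)] $M=\sum_vN_v$ for measures $N_v\ge0$ with $|N_v|=w_v$ and $\int y\,dN_v=b_v$.
\item[(b)] $\sum_{v\in V'}b_v\ge L_M(\sum_{v\in V'}w_v)$ for all $V'\subseteq V$, with equality for $V'=V$.
\item[(c)] $b$ is a convex combination of stacked vectors.
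\end{enumerate}
\end{lemma}

\begin{proof}
(a)$\Rightarrow$(b). If $0\le N\le M$, then $Q_N\ge Q_M$ on $(0,|N|)$. Hence $\int y\,dN\ge L_M(|N|)$, with equality for $N=M$. Apply this to $N=\sum_{v\in V'}N_v$.

(b)$\Rightarrow$(c). Given $c\in\R^V$, order $V$ so that $c_{v_1}\ge\dots\ge c_{v_l}$, and let $\beta$ be the stacked vector for this ordering. Summation by parts and (b) give
\[
c\cdot(b-\beta)=\sum_{i<l}(c_{v_i}-c_{v_{i+1}})\sum_{j\le i}(b_{v_j}-\beta_{v_j})\ge0 .
\]
So no hyperplane strictly separates $b$ from the finitely many stacked vectors.

(c)$\Rightarrow$(a). The measure $M$ is the image of Lebesgue measure on $(0,|M|)$ under $Q_M$. Cutting this interval into consecutive pieces of lengths $w_{v_1},\dots,w_{v_l}$ realizes the stacked vector. Mixing these splits realizes any convex combination.
\end{proof}

\emph{Part (i).} In Proposition~\ref{prop:dist}, put $w_{drv}=|N_{drv}|$ and $b_{drv}=\int y\,dN_{drv}$, and apply the equivalence of (a) and (b) in Lemma~\ref{lem:split} to each $M_{dr}$. For $t\notin\mathcal T_d$, the measure $G_{dt}$ is any measure on $\mathcal Y$ with mass $p_t$ and a finite first moment. That moment ranges over $p_t\operatorname{conv}(\mathcal Y)$. This proves the characterization. Every solution $w$ of \eqref{eq:mass} can be completed by stacked vectors, which proves the statement about $p$.

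\emph{Part (ii).} Once $p$ is fixed, no constraint in part (i) links two values of $d$. Fix $d$, and let $\mathcal C$ be the set of pairs
\[
(p',s')=\Big(\sum_{r,v}|N_{rv}|\,v,\ \ \sum_{r,v}\Big(\int y\,dN_{rv}\Big)v\Big)
\]
over all splits $M_{dr}=\sum_vN_{rv}$, $r\in\mathcal R$. Each $L_{M_{dr}}$ is continuous and convex, so $\mathcal C$ is compact and convex by Lemma~\ref{lem:split}(b). The range of $s_d$ is the section of $\mathcal C$ at $p'=(p_t)_{t\in\mathcal T_d}$.

Let $h(p')=\max\{c\cdot s':(p',s')\in\mathcal C\}$, with $\max\emptyset=-\infty$. This function is proper, concave, and upper semicontinuous. The Fenchel--Moreau theorem therefore gives, at every $p''\in\R^{\mathcal T_d}$,
\[
h(p'')=\inf_\lambda\Big\{\lambda\cdot p''+\max_{(p',s')\in\mathcal C}(c\cdot s'-\lambda\cdot p')\Big\}.
\]
The inner objective equals $\sum_{r,v}\int v\cdot(yc-\lambda)\,dN_{rv}(y)$. It is maximized by assigning the mass of $M_{dr}$ at each $y$ to the first vertex that maximizes $v\cdot(yc-\lambda)$. This gives \eqref{eq:dual}.

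\emph{Part (iii).} By part (ii), $\sum_{t\in S}s_{dt}$ ranges over $[-H_d(-\mathbf 1_S,p),H_d(\mathbf 1_S,p)]$. The same holds for $d'$, and the two sums vary independently. Subtract them and divide by $p(S)$. \qed

\subsection{Proofs of Corollary~\ref{cor:two}, Table~\ref{tab}, and Proposition~\ref{prop:arms}}\label{app:cases}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
For $d=1$, each unit pattern has one vertex, a defier or a complier. The pattern $(1,1)$ has two: an always-taker, or a complier plus a defier. So condition (b) of Proposition~\ref{prop:dist} says that $0\le G_{1a}\le M_1$, $G_{1c}=P_{11}-G_{1a}$, and $G_{1df}=P_{10}-G_{1a}$. Likewise, $0\le G_{0n}\le M_0$, $G_{0c}=P_{00}-G_{0n}$, and $G_{0df}=P_{01}-G_{0n}$. Condition (a) reduces to the stated relations between the shares. Lemma~\ref{lem:split} with two pieces gives the two intervals.
\end{proof}

\begin{proof}[Verification of Table~\ref{tab}]
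For $K=3$, $\mathcal H$ consists of the planes $x_i=0$, $x_i=x_j$, and $x_i=x_j+x_k$. Suppose $x_i\ge x_j\ge x_k$, and write coordinates in the order $(i,j,k)$. Then
\[
x=\begin{cases}
(x_i-x_j-x_k)(1,0,0)+(x_j-x_k)(1,1,0)+x_k(2,1,1)&\text{if }x_i\ge x_j+x_k,\\
(x_j-x_k)(1,1,0)+(x_i-x_j)(2,1,1)+(x_j+x_k-x_i)(1,1,1)&\text{if }x_i\le x_j+x_k.
\end{cases}
\]
So the twelve maximal cones are already simplicial, and the coefficients agree with the second column of the table.

The vertex sets in the first two rows are immediate. For $r=2e_i+e_j+e_k$, the equations for arms $j$ and $k$ read
\[
g_{[j]}+g_{[ij]}=g_{[k]}+g_{[ik]}=1-g_{[jk]}-g_{[ijk]}.
\]
The equation for arm $i$ then determines $g_{[i]}$, which is automatically nonnegative. The polytope is thus the convex hull of the point with $g_{[jk]}=1$, the point with $g_{[ijk]}=1$, and a square. This gives the six listed vertices.

For $r=(1,1,1)$, the polytope is a pyramid with apex $[012]$. In the coordinates $(g_{[01]},g_{[02]},g_{[12]})\ge0$, its base is defined by requiring each sum of two coordinates to be at most one. The vertices of the base are the origin, the three unit vectors, and $(\frac12,\frac12,\frac12)$.
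\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:arms}]
Let $Y_0=0$, and divide the population into $K+1$ groups of equal size. Two groups have $Y_1=y^*$ and $Y_1=-y^*$, and are treated exactly in arms $0$ and $1$. For $z=1,\dots,K-1$, group $z$ has $Y_1=z$ and is treated only in arm $z$. Let $P$ be the resulting law.

Under any latent distribution that generates $P$, each of the $K+1$ values of $Y_1$ has probability at least $1/(K+1)$, hence exactly $1/(K+1)$. The units treated in arm $0$ are therefore exactly those with $Y_1=\pm y^*$. The units treated in arm $1$ are these together with those with $Y_1=1$. So the complier LATE is $1$.

Now discard an arm $z\ge2$ and choose $y\in\{y^*,-y^*\}$. Let the original group with $Y_1=y$ be treated only in arm $1$. Give group $z$ the outcome $Y_1=y$, and let it be treated only in arm $0$. The remaining arms have the same laws as before, and the complier LATE is $(1+y)/2$. Mixtures of the two choices give all intermediate values.
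\end{proof}

\section{Proof of Theorem~\ref{thm:cont}}\label{app:cont}

The inclusion $\subseteq$ is clear. Let $\Gamma$ belong to every $\Theta_I[\mathcal Z_k]$. Put $\mathcal X=\mathcal Y^{\mathcal D}\times\mathcal D^{\mathcal Z_0}$, a compact metric space. Let $\Pi^*$ be the set of laws of $((Y_d)_d,T)$ on $\mathcal X$ that have parameter $\Gamma$ and generate $P_z$ for $z\in\mathcal Z_0$. This set is weakly compact.

For a law $\zeta$ on $\mathcal X\times\mathcal D$, let $\Phi(\zeta)$ be its image under $((y_{d'})_{d'},t,d)\mapsto(y_d,d)$. The map $\Phi$ is weakly continuous. So the set $\Pi(z)$ of $\mathcal X$-marginals of laws in $\Phi^{-1}(P_z)$ is compact. The compact sets $\Pi^*\cap\bigcap_{z\in\mathcal Z_k}\Pi(z)$ decrease in $k$, and they are nonempty because $\Gamma\in\Theta_I[\mathcal Z_k]$. Choose $\pi$ in their intersection.

Let $\mathcal C_\pi$ be the compact set of laws on $\mathcal X\times\mathcal D$ with marginal $\pi$. Its image under $\Phi$ is closed and contains $P_z$ for all $z\in\bigcup_k\mathcal Z_k$. By density, it contains every $P_z$. A continuous surjection between compact metric spaces has a Borel right inverse \citep{FM}. Hence there is a measurable map $z\mapsto\zeta_z\in\mathcal C_\pi$ with $\Phi(\zeta_z)=P_z$.

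Take a refining sequence of finite partitions that generates the Borel sets of $\mathcal X$, and let $A_j(x)$ be the cell of the $j$th partition containing $x$. Set
\[
e_d(z,x)=\limsup_{j\to\infty}\frac{\zeta_z(A_j(x)\times\{d\})}{\pi(A_j(x))},\qquad 0/0=0 .
\]
This function is jointly measurable. By martingale convergence, for each $z$ it is a version of the conditional probability of $d$ given $x$ under $\zeta_z$.

Draw $X=((Y_d)_d,T)\sim\pi$ and an independent variable $U$ that is uniform on $[0,1]$. For $z\in\mathcal Z_0$, put $D_z=T_z$. For any other $z$, let $D_z$ be the least $d$ with $U\le\sum_{d'\le d}e_{d'}(z,X)$, or $0$ if there is none. Then $(Y_{D_z},D_z)\sim P_z$ for every $z$, so $\Gamma\in\Theta_I[\mathcal Z]$.

The last two statements of the theorem hold because the sets $\Theta_I[\mathcal Z_k]$ are compact and decreasing. \qed

\section{Proofs for stability and estimation}

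\subsection{Proof of Theorem~\ref{thm:stab}}\label{app:stab}

Let $N$ be a finite measure on $[0,1]$ and let $0\le w\le|N|$. For $x\in[0,1]$,
\[
xw-\int(x-y)_+\,dN(y)=xw-\int_0^{|N|}(x-Q_N(u))_+\,du\le L_N(w).
\]
Equality holds at $x=Q_N(w)$ if $w>0$, and at $x=0$ if $w=0$. So $L_N(w)$ is the maximum of the left side over $x\in[0,1]$. For any other such pair $(N',w')$, it follows that
\begin{equation}\label{eq:L}
|L_N(w)-L_{N'}(w')|\le|w-w'|+\|N-N'\|_* .
\end{equation}

We use the error bound of \citet{Hof}. For each matrix $A$, there is a constant $C_A$ with the following property: whenever $\{x:Ax\le\beta\}$ is nonempty, its distance from any point $x^0$ is at most $C_A\|(Ax^0-\beta)_+\|_1$.

Write $\rho=\rho(M,M')$. Take $(p,s)\in\Theta_I(P)$, with $w$ and $b$ as in Theorem~\ref{thm:main}(i). The pair $(p,w)$ solves the linear system formed by \eqref{eq:mass}, $p\ge0$, and $\sum_tp_t=1$. The matrix of this system depends only on $K$ and $J$, and the data enter only through the right-hand sides $|M_{dr}|$. The system for $M'$ is solvable because $P'$ is compatible. So it has a solution $(p',w')$ within distance $C\rho$ of $(p,w)$.

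By Lemma~\ref{lem:split}, each $(b_{drv})_v$ is a convex combination of the stacked vectors for $M_{dr}$ and $(w_{drv})_v$. Let $(b'_{drv})_v$ be the same combination of the stacked vectors for $M'_{dr}$ and $(w'_{drv})_v$. Then $(w',b')$ satisfies \eqref{eq:trim} for $M'$, and \eqref{eq:L} gives $\|b-b'\|_1\le C\rho$.

Define $s'_{dt}$ by \eqref{eq:tot} for $t\in\mathcal T_d$. For $t\notin\mathcal T_d$, write $s_{dt}=p_t\mu$ with $\mu\in\operatorname{conv}(\mathcal Y)$, and put $s'_{dt}=p'_t\mu$. Then $(p',s')\in\Theta_I(P')$ lies within $C\rho$ of $(p,s)$. Exchanging $P$ and $P'$ proves the first inequality. The second holds because each $m_r$ is Lipschitz and $\|\sigma\|_*$ is at most twice the total variation of $\sigma$. \qed

\subsection{Proof of the upper bound in Theorem~\ref{thm:rate}}\label{app:upper}

Constants may now depend on $K,J,\alpha,B$, and $n$ is large. Throughout, $k=\lceil(n\log n)^{1/(2\alpha+1)}\rceil$, so that
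\[
k^{-\alpha}\asymp\sqrt{k/(n\log n)}\asymp\varepsilon_n .
\]
We use two standard facts \citep[Chapter 7]{DL}.
\begin{enumerate}
\item[(F1)] A function satisfying the smoothness condition in $\mathcal P(\alpha,B)$ is within $Ck^{-\alpha}$ in $L_1$ of a piecewise polynomial of degree less than $q$ on $k$ equal bins.
\item[(F2)] For an integer $\ell\ge2$, let $l=\lfloor\ell/2\rfloor+1$. Let $W(\vartheta)$ be the Jackson kernel, that is, the multiple of $(\sin(l\vartheta/2)/\sin(\vartheta/2))^4$ with mean one over a period. It is an even nonnegative trigonometric polynomial of degree at most $\ell$, with nonnegative Fourier coefficients. It satisfies $W(0)\ge c\ell$ and $\int_{-\pi}^{\pi}\vartheta^2W(\vartheta)\,d\vartheta\le C\ell^{-2}$.
\end{enumerate}

\emph{Step 1: sample splitting.} Let $n'=n/4$. For each arm, draw two independent Poisson sample sizes with mean $n'$. Their sum exceeds $n$ with exponentially small probability, and the loss of our estimator is bounded. We may therefore assume that, for each $(d,z)$, we observe two Poisson processes with intensity $n'f_{dz}$, all mutually independent. We call them the first and the second sample.

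\emph{Step 2: a pilot estimator.} Let $\kappa(y,u)$ be the kernel of the orthogonal projection onto the piecewise polynomials in (F1). It vanishes unless $y$ and $u$ share a bin, and $|\kappa|\le Ck$. The projection is thus bounded on $L_1$, uniformly in $k$. By (F1), $\bar f_{dz}(y)=\int\kappa(y,u)f_{dz}(u)\,du$ satisfies $\|\bar f_{dz}-f_{dz}\|_1\le Ck^{-\alpha}$. Also,
\[
\sigma_{dz}^2(y):=\frac1{n'}\int\kappa(y,u)^2f_{dz}(u)\,du\le Ck/n .
\]

Let $\tilde f_{dz}(y)=\sum_i\kappa(y,Y_i)/n'$, summed over the first sample for $(d,z)$. Let $\eta=C_0\sqrt{k\log n/n}$, which tends to zero. On each bin, expand $\tilde f_{dz}-\bar f_{dz}$ in Legendre polynomials scaled to have supremum one. Each coefficient is a centered Poisson sum whose jumps and variance are at most $Ck/n$. For $C_0$ large, Bernstein's inequality and a union bound over the $JKkq$ coefficients show that the event
\[
\mathcal G=\Big\{\max_{d,z}\|\tilde f_{dz}-\bar f_{dz}\|_\infty\le\eta\Big\}
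\]
has probability at least $1-1/n$. We also take $C_0$ large enough that $\sigma_{dz}^2\log n\le\eta^2$. In Steps 3--5, we condition on a first sample in $\mathcal G$, fix $d$ and $r$, and drop these two indices.

\emph{Step 3: polynomial approximation.} Extend $m=m_r$ to a Lipschitz function on $\R^K$ by replacing negative coordinates with zero. For $x\in\R^K$, the function
\[
\psi_x(u)=\frac{m(x+\eta u)-m(x)}{\eta},\qquad u\in[-1,1]^K,
\]
is bounded and Lipschitz, uniformly in $x$ and $n$. Let $\ell=\lfloor c_0\log n\rfloor$, with $c_0\le1$ chosen below. Substitute $u_z=\cos\vartheta_z$ and convolve with $W/(2\pi)$ in each coordinate. By (F2), this gives a polynomial $\sum_\beta a_\beta(x)u^\beta$, of degree at most $\ell$ in each coordinate, that is within $C/\ell$ of $\psi_x$ on the cube.

Its Chebyshev coefficients are bounded and continuous in $x$. The absolute values of the coefficients of the $j$th Chebyshev polynomial sum to at most $3^j$. Hence $\sum_\beta|a_\beta(x)|\le e^{C\ell}$.

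\emph{Step 4: unbiased estimation of monomials.} Using the second sample for arm $z$, define $E_{z,j}(y)$ by the power series
\[
\sum_{j\ge0}E_{z,j}(y)\frac{u^j}{j!}=e^{-u\tilde f_z(y)}\prod_i\Big(1+\frac{u\,\kappa(y,Y_i)}{n'}\Big).
\]
Write $\delta=\bar f_z(y)-\tilde f_z(y)$ and $\sigma=\sigma_z(y)$. For bounded $\phi$, the Poisson process satisfies $\E\prod_i(1+\phi(Y_i))=\exp(n'\int\phi f_z)$. So the series has mean $e^{u\delta}$, and the product of its values at $u$ and $u'$ has mean $e^{(u+u')\delta+uu'\sigma^2}$. Comparing coefficients gives $\E E_{z,j}(y)=\delta^j$ and, for $j\le\ell$,
\[
\E E_{z,j}(y)^2=\sum_{i=0}^j\binom ji^2i!\,\sigma^{2i}\delta^{2(j-i)}\le(\delta^2+j\sigma^2)^j\le(2\eta^2)^j .
\]

\emph{Step 5: estimation of an overlap measure.} Define
\[
\hat m(y)=m(\tilde f(y))+\eta\sum_\beta a_\beta(\tilde f(y))\prod_z\eta^{-\beta_z}E_{z,\beta_z}(y),
\]
and let $\widehat M$ be the signed measure with density $\hat m$. The arms are independent, so Steps 3 and 4 give $|\E\hat m(y)-m(\bar f(y))|\le C\eta/\ell$. Therefore
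\[
\|\E\hat m-m(f)\|_1\le C\eta/\ell+Ck^{-\alpha}\le C\varepsilon_n .
\]
The same steps bound the standard deviation of $\hat m(y)$ by $\eta e^{C_1\ell}$, where $C_1$ does not depend on $c_0$. Choose $c_0$ so that $e^{C_1\ell}\le n^{1/(8\alpha+4)}$.

Put $R(x)=\int_0^x(\hat m-\E\hat m)$. Different bins use independent parts of the second sample. So $R(x)$ is a sum of at most $k$ independent centered terms, each with standard deviation at most $\eta e^{C_1\ell}/k$. Hence, uniformly in $x$,
\[
\E|R(x)|\le\frac{\eta e^{C_1\ell}}{\sqrt k}\le C_0\,n^{-1/2+1/(8\alpha+4)}\sqrt{\log n}=o(\varepsilon_n).
\]
Integration by parts gives $\|\widehat M-\E\widehat M\|_*\le|R(1)|+\int_0^1|R|$. We conclude that $\E\|\widehat M-M\|_*\le C\varepsilon_n$.

\emph{Step 6: estimation of the set.} Carry out Step 5 for every $d$ and $r$, and now let $\widehat M$ denote the resulting array. Under $\rho$, the arrays $M(P')$ of overlap measures embed in a finite product of copies of $\R\times C[0,1]$. So there is a countable list of compatible laws whose arrays are dense among those of all compatible laws.

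Let $\widehat P$ be the first law in this list that minimizes $\rho(\widehat M,M(\cdot))$ up to $1/n$, and put $\widehat\Theta=\Theta_I(\widehat P)$. Then $\rho(M(\widehat P),M(P))\le2\rho(\widehat M,M(P))+1/n$. By Theorem~\ref{thm:stab}, the conditional risk on $\mathcal G$ is at most $C\varepsilon_n$. The complement of $\mathcal G$ contributes $O(1/n)$. \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:rate}}\label{app:lower}

\emph{Step 1: two priors.} Let $\ell=\lceil4\log n\rceil$ and $N=4\ell$, and let $W$ be as in (F2). For $j\in\{0,1\}$, let $\pi_j$ be the law of $X=\sin\vartheta$, where $\vartheta$ takes each value $\vartheta_i=(2i+j)\pi/N$, $0\le i<N$, with probability $W(\vartheta_i)/N$.

Averaging over either grid integrates trigonometric polynomials of degree less than $N$ exactly. So $\pi_0$ and $\pi_1$ are probability measures with the same moments up to order $\ell$. By (F2), $\E_{\pi_j}X^2\le C\ell^{-2}$.

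Let $F_l$ be the $l$th Fourier coefficient of $W(\vartheta)|\sin\vartheta|$. The Fourier series converges absolutely, and averaging it over the two grids gives
\[
\E_{\pi_1}|X|-\E_{\pi_0}|X|=-2\sum_{i\text{ odd}}F_{iN}.
\]
The $l$th coefficient of $|\sin\vartheta|$ is $-2/(\pi(l^2-1))$ for even $l$, and zero for odd $l$. The coefficients of $W$ are nonnegative and vanish beyond order $\ell$. Those of even order sum to $(W(0)+W(\pi))/2\ge c\ell$. It follows that $F_{iN}\le0$ for all $i\ne0$, and that $F_N\le-c/\ell$. Hence
\begin{equation}\label{eq:gap}
\E_{\pi_1}|X|-\E_{\pi_0}|X|\ge c/\ell .
\end{equation}

\emph{Step 2: a family of experiments.} Fix a smooth $\omega\ge0$ supported in $(1/2,1)$ with $\int\omega=1/4$. Fix a smooth $\psi\neq0$ supported in $(0,1)$ with $\int\psi(u)\,du=\int u\psi(u)\,du=0$. Let $\gamma=c_1\ell k^{-\alpha}$, with $c_1$ small, and note that $\gamma\to0$. Draw $X_0,\dots,X_{k-1}$ independently from $\pi_j$, and set
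\begin{gather*}
\xi(y)=\gamma\sum_{i=0}^{k-1}X_i\,\psi(4ky-i),\\
f_{10}=\tfrac14,\qquad f_{00}=\tfrac34,\qquad f_{11}=\tfrac14+\omega+\xi,\qquad f_{01}=\tfrac12 .
\end{gather*}
The function $\xi$ is supported in $[0,1/4]$. Give zero probability to treatments $d\ge2$, and let each arm $z\ge2$ have the same law as arm $0$. These arms add no restriction, because any two-arm model extends by setting $D_z=D_0$.

The density of $M_1$ is $\frac14-\xi_-$, where $\xi_-=\max\{-\xi,0\}$. By Corollary~\ref{cor:two}, the law is compatible, and the share of defiers between arms $0$ and $1$ ranges over $[\tau,1/4]$, where
\[
\tau=\int\xi_-=\frac12\int|\xi| .
\]

By Chebyshev's inequality, $k^{-1}\sum_i|X_i|\le C/\ell$ with probability tending to one under either prior. On this event, $\|\xi\|_1\le Cc_1k^{-\alpha}$ and $\|\xi^{(q)}\|_1\le Cc_1k^{q-\alpha}$. Therefore
\[
\|\Delta_h^q\xi\|_1\le Cc_1k^{-\alpha}\min\{1,(kh)^q\}\le Cc_1h^\alpha .
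\]
The law then belongs to $\mathcal P(\alpha,B)$ for $B$ large. Moreover, $\tau=O(\varepsilon_n)$, so $1/8$ is an interior feasible share.

\emph{Step 3: separation of the targets.} At $p_{df}=1/8$, we have $p_a=1/8$ and $p_c=3/8$. Since $\int y\,\xi(y)\,dy=0$, Corollary~\ref{cor:two} shows that the sharp upper bound on $\theta_c$ is a fixed constant minus $\frac83L_{M_1}(1/8)$. The lowest $1/8$ units of mass of $M_1$ lie below $\frac12+4\tau$. Hence
\[
L_{M_1}(1/8)=\frac1{32}+\frac12\int\Big(\frac12-y\Big)|\xi(y)|\,dy+2\tau^2 .
\]
Both $\tau$ and the middle term have the form $\gamma k^{-1}\sum_iu_i|X_i|$, with nonrandom weights $u_i$ lying between two positive constants. By \eqref{eq:gap}, the means of such a sum under the two priors differ by at least $c\gamma/\ell\asymp\varepsilon_n$. Its standard deviation is at most $C\gamma/(\ell\sqrt k)=o(\varepsilon_n)$. Also, $\tau^2=o(\varepsilon_n)$ on the event in Step 2.

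Thus both targets, $\tau$ and the bound on $\theta_c$, have the following property. There are two numbers at distance at least $c\varepsilon_n$ such that, under prior $j$, the target is within $o(\varepsilon_n)$ of the $j$th number with probability tending to one.

\emph{Step 4: the priors cannot be distinguished.} Give each arm a Poisson number of observations with mean $2n$. With probability tending to one, this supplies at least $n$ observations per arm, so it suffices to prove the bound in this experiment. Only the treated observations of arm $1$ in $[0,1/4]$ depend on $\xi$. Under either prior, the data in the $k$ bins of this interval are independent.

In bin $i$, the likelihood ratio of $X_i=x$ against $X_i=0$ is $\Lambda_x=\prod(1+4\gamma x\,\psi(4kY-i))$, where the product runs over the observations in the bin. Under $X_i=0$, we have $\E\Lambda_x\Lambda_{x'}=e^{Ixx'}$, where
\[
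I=\frac{2n\gamma^2\|\psi\|_2^2}{k}\le\frac{Cc_1^2\ell^2}{\log n}\le e^{-2}\ell
\]
for $c_1$ small. The priors are supported in $[-1,1]$ and share their first $\ell$ moments. Hence
\[
\E\Big(\int\Lambda_x\,d(\pi_1-\pi_0)(x)\Big)^2=\sum_{l>\ell}\frac{I^l}{l!}\Big(\int x^l\,d(\pi_1-\pi_0)\Big)^2\le4\sum_{l>\ell}e^{-l}\le4n^{-4}.
\]
The two mixtures are therefore within $n^{-2}$ in total variation on each bin, and within $kn^{-2}\to0$ overall.

Suppose an estimator of either target had maximal risk at most $c'\varepsilon_n$. Select the prior whose number in Step 3 is closer to the estimate. By Markov's inequality, if $c'$ is small and $n$ is large, the two error probabilities of this test sum to less than $1/2$. This contradicts the total variation bound.

This proves the statement about $\theta_c$. Finally, $\tau$ is the minimum of $\sum_{t:\,t_0=1,\,t_1=0}p_t$ over $\Theta_I(P)$. This minimum is a $1$-Lipschitz function of the set under $d_H$, so the lower bound for $\tau$ implies the lower bound for $\Theta_I(P)$. \qed

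\end{document}
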